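# Limits of the Shift HSIC Test for Random Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two limits are established for Shift HSIC, the kernel independence test that obtains its threshold by rotating one time series against the other. The first concerns dimension. Over independent processes with uniform mixing rate $m^{-3}$, the worst-case Type I error converges to the nominal level if and only if the effective dimension of the kernels is $o(n)$. For finitely dependent series in $\mathbb R^d$ and a Gaussian kernel, the limiting error is computed as a function of $d/n$, and it equals one when $d/n\to\infty$. The second limit concerns memory. If one series has summable strong mixing coefficients, the test is valid up to an arbitrarily small tolerance, whatever the other series is. A real-valued series with coefficients $O(m^{-a})$ for every $a<1$ is constructed for which the Type I error tends to one along a subsequence. The same failure occurs with both series strongly mixing at a polynomial rate.

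## 1 Introduction

The Hilbert-Schmidt Independence Criterion (HSIC) detects arbitrary dependence between random variables on any domain that carries a suitable kernel (Gretton et al., 2008). For i.i.d. observations, permuting one sample gives a test whose level is guaranteed for every kernel and in every dimension.

Permutations destroy the memory of a time series. Chwialkowski & Gretton (2014) therefore replaced them with circular shifts. They analysed the resulting test, Shift HSIC, for fixed kernels and a fixed process with $\phi$- or $\beta$-mixing coefficients at most $m^{-3}$. A circular shift disturbs a series only at the seam, where the last observation is joined to the first. One might thus hope that the test inherits the dimension-free validity of permutations, and that any reasonable notion of mixing suffices. We show that both hopes fail, and we locate the points of failure.

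Our first result is a sharp threshold in dimension. The seam can lower the unnormalized shifted statistics by a constant, while their spread can be as small as $n/D$, where $D$ is an effective dimension. We prove a finite-sample bound showing that the test is calibrated, uniformly over kernels and processes, when $D=o(n)$. A 1-dependent example shows that it is miscalibrated when $D$ is proportional to $n$, and rejects with probability tending to one when $D/n\to\infty$. This is the regime of recordings with more channels than time points.

Our second result is a sharp threshold in memory. When only one series is assumed to mix, the critical polynomial rate of strong mixing is $m^{-1}$. The counterexample hides a long-range relation in inner products modulo 3. The strong mixing coefficient barely registers this relation, but a quadratic statistic detects it.

**Related work.** Limit theory for HSIC and distance covariance under dependence has been extended by Chwialkowski et al. (2014), Kroll (2020) and Diz-Castro et al. (2026). Their null limits concern a fixed process and fixed kernels. Walter et al. (2014) prove that cyclic shifts are valid for fixed Markov chains, under a condition on the likelihood ratio at the seam. Wrapping is known to make shift tests liberal in finite samples (Mrkvička et al., 2019). Harris (2020) and Yuan & Shou (2024) avoid wrapping and obtain conservative tests under stationarity alone. In high dimensions, Zhu et al. (2019) linearize HSIC for i.i.d. data, an idea we use in Theorem 2. Zhang (2026) removes the bias caused by serial dependence from a statistic calibrated by a wild bootstrap. We know of no published threshold for Shift HSIC in dimension or in strong mixing rate.

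Our comparison of a series with its rotation is the switch argument of Barber & Pananjady (2025). We also use the decoupling of quadratic forms of Costello et al. (2006). The idea behind Theorem 4 comes from complexity theory: the modular inner product has very small discrepancy (Chor & Goldreich, 1988), yet on most inputs it is captured by a matrix of subexponential rank (Alman & Williams, 2017).

Section 2 fixes notation, and Section 3 states the results. Section 4 describes the examples. Section 5 proves the theorems, and the supplementary material proves the lemmas.

## 2 Background

**Random processes.** Throughout, $X=(X_t)_{t\in\mathbb Z}$ and $Y=(Y_t)_{t\in\mathbb Z}$ are independent processes on Polish spaces. They are strictly stationary unless stated otherwise. This null hypothesis is contained in that of Chwialkowski & Gretton, which asks only that $X_t$ and $Y_t$ be independent. Our counterexamples therefore apply to theirs, while our positive results concern the smaller null.

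For $\sigma$-fields $\mathcal A,\mathcal B$, the strong and uniform mixing coefficients are
$$\sup|P(A\cap B)-P(A)P(B)|\qquad\text{and}\qquad\sup|P(B\mid A)-P(B)|,$$
with suprema over $A\in\mathcal A$, $B\in\mathcal B$. The coefficient $\beta$ is the total variation distance between the joint and product laws, and $\rho$ is the maximal correlation. Applied to $\sigma(Y_t:t\le0)$ and $\sigma(Y_t:t\ge m)$, these give $\alpha_Y(m),\phi_Y(m),\beta_Y(m),\rho_Y(m)$. A bare $\alpha\in(0,1)$ is the level of the test.

We use the following facts. Constants $C$ may change from line to line.

- **(F1)** The strong mixing coefficient is at most $\rho$. Also $\beta\le\phi$ and $\rho\le2\sqrt\phi$. For independent pairs of $\sigma$-fields, the strong mixing coefficient of the joins is at most the sum of the coefficients, and their maximal correlation is the supremum (Bradley, 2005).
- **(F2)** The law of $N$ stretches of a process, separated by distances at least $g$, is within $(N-1)\beta(g)$ of the product law. This follows by induction.
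- **(F3)** For bounded Hilbert-valued $F,G$, the quantity $|E\langle F,G\rangle-\langle EF,EG\rangle|$ is at most $C\|F\|_\infty\|G\|_\infty$ times their strong mixing coefficient (Dehling & Philipp, 1982).
- **(F4)** Let $(\zeta_t)$ be centred, stationary and Hilbert-valued, with $\rho(m)\le2m^{-3/2}$. Then, for every finite set $I$,
$$E\Big\|\sum_{t\in I}\zeta_t\Big\|^2\le C|I|\,E\|\zeta_0\|^2,\qquad E\Big\|\sum_{t=1}^b\zeta_t\Big\|^4\le Cb^2(E\|\zeta_0\|^2)^2+Cb\,E\|\zeta_0\|^4 .$$
The first bound follows by summing covariances. The second is Shao (1995, Theorem 1.1) for real variables, and extends to Hilbert spaces by averaging over Gaussian projections.

**Shift HSIC.** The kernels $k,l$ are continuous, with $k(x,x)\le1$ and $l(y,y)\le1$. Put $\xi_t=k(X_t,\cdot)-Ek(X_0,\cdot)$, and define $\eta_t$ likewise from $l$ and $Y$. Let $\hat\xi_t=\xi_t-\bar\xi$, where a bar denotes the average over $1,\dots,n$. Write $[t]$ for the representative of $t$ modulo $n$ in $\{1,\dots,n\}$, and set
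$$T_c=\sum_{t=1}^n\hat\xi_{[t-c]}\otimes\eta_t,\qquad Q_c=\|T_c\|^2=\operatorname{tr}(HKHL^c).$$
Here $K,L$ are the Gram matrices, $H$ is the centring matrix, and $L^c_{st}=L_{[s+c],[t+c]}$. Thus $Q_c/n$ is the normalized HSIC statistic at shift $c$. For $\delta\ge0$, define
$$p_n^\delta=\frac1n\#\{0\le c<n:\ Q_c/n\ge Q_0/n-\delta\},\qquad p_n=p_n^0 .$$
Shift HSIC rejects when $p_n\le\alpha$. A tolerance $\delta>0$ makes it more conservative.

Discarding $o(n)$ shifts changes $p_n^\delta$ by $o(1)$. If $p_n^\delta\to0$, then so does the p-value computed from any fixed positive fraction of the shifts.

**Effective dimension.** Let $\Sigma_X,\Sigma_Y$ be the covariance operators of $\xi_0,\eta_0$, and put
$$\sigma=\|\Sigma_X\|_{HS}\|\Sigma_Y\|_{HS}\le1,\qquad D=1/\sigma .$$
Equivalently, $D=(\sum_i\lambda_i^2)^{-1/2}$, where the $\lambda_i$ are the weights in the null limit $\sum_i\lambda_i\tau_i^2$ of Chwialkowski & Gretton. Linear kernels on isotropic unit vectors in dimensions $d_X,d_Y$ give $D=\sqrt{d_Xd_Y}$.

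## 3 Limits of Shift HSIC

**Dimension.** We begin with the positive statement that the lower bound will match.

**Theorem 1.** *If $\phi_X(m),\phi_Y(m)\le m^{-3}$ for all $m\ge1$, then, with an absolute constant $C$,*
$$\sup_\alpha|P(p_n\le\alpha)-\alpha|\le C(D/n)^{1/72}.$$

No assumption is made on the long-run variance. We have not optimized the exponent.

For the lower bound, let $(\omega_t)$ be i.i.d. and uniform on a finite cube of signs. Let $x_t=f(\omega_t,\dots,\omega_{t+q})\in\{-1,1\}$ have mean zero and autocorrelation $r$, with $r(h)\ne0$ for some $h\ge1$. Put
$$B=2\sum_{h\ge1}h\,(e^{r(h)}-1)^2,\qquad \nu=\sqrt2\sum_{h\in\mathbb Z}r(h)^2 .$$

**Theorem 2.** *Let the $2d$ coordinate processes of $X_t,Y_t\in\mathbb R^d$ be independent copies of $(x_t)$. Let $k=l$ be the Gaussian kernel $\exp(-\|x-x'\|^2/(2d))$. If $n,d\to\infty$ and $d/n\to\tau\in[0,\infty]$, then $D\sim e^2d$ and*
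$$P(p_n\le\alpha)\longrightarrow\Phi\big(\Phi^{-1}(\alpha)+\tau B/\nu\big),$$
*where $\Phi$ is the standard normal distribution function.*

**Corollary 1.** *Let $D_n\to\infty$. Consider the supremum of $P(p_n\le\alpha)$ over all kernels and processes as in Theorem 1 with $D\le D_n$. It tends to $\alpha$ if and only if $D_n=o(n)$. It tends to one if $D_n/n\to\infty$.*

**Memory.** We now fix the processes and weaken the mixing assumption.

**Theorem 3.** *Suppose $\sum_m\alpha_Y(m)<\infty$. Then for every $X$, stationary or not, and every $\delta>0$,*
$$\limsup_{n\to\infty}P(p_n^\delta\le\alpha)\le\alpha .$$

In the next two theorems, $k$ and $l$ are any translation invariant kernels on $\mathbb R$ that equal one on the diagonal and vanish at infinity. Gaussian and Laplace kernels are examples.

**Theorem 4.** *There are a two-valued ergodic $X$, a real-valued $Y$ with $\alpha_Y(m)=O(m^{-a})$ for every $a<1$, and sample sizes $n_j\to\infty$, such that $p^\delta_{n_j}\to0$ in probability for every $\delta\ge0$.*

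Thus the exponent one in Theorem 3 is sharp. The process $X$ in Theorem 4 simply alternates between two values. The failure persists when both series mix.

**Theorem 5.** *The conclusion of Theorem 4 also holds for a real-valued pair $Z=(X,Y)$ with $\alpha_Z(m)=O(m^{-a})$ for every $a<1/10$.*

We do not determine the critical exponent when the rate is imposed on both series.

## 4 Examples

### 4.1 High-dimensional data

Let $W_t$ be independent signs. In the *delay* example, $x_t$ equals $W_t$ or $W_{t+1}$ according to an independent fair coin, so $r(1)=1/4$. The pair $(X,Y)$ is then 1-dependent and satisfies $\phi(m)\le m^{-3}$ in every dimension. In the *majority* example, $x_t=\operatorname{sign}(W_t+W_{t+1}+W_{t+2})$, so $r(1)=1/2$ and $r(2)=1/4$.

The table evaluates the limit in Theorem 2 at nominal level $0.05$.

| | $B/\nu$ | $d=n$ | $d=5n$ | $d=10n$ | $d=30n$ |
|---|---|---|---|---|---|
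| delay | 0.101 | 0.06 | 0.13 | 0.26 | 0.92 |
| majority | 0.507 | 0.13 | 0.81 | 1.00 | 1.00 |

### 4.2 Strongly mixing data

A *signal* for $l$ is a stationary, finitely valued sequence $(v_t)$ in the RKHS of $l$, with summable strong mixing coefficients. We require a law $P_v$ on $\mathbb R$ for $v=0$ and for each value $v$ of the signal, with mean embedding $\mu+v$ for a common $\mu$.

Each construction below defeats the test at one large sample size. Section 5 superposes infinitely many of them.

**Linked words.** For a large even $J$, put
$$n=3^{J/2},\qquad \ell=\lceil J^{2/3}\rceil,\qquad d=J^{2\ell},\qquad w=\lceil d^3\sqrt n\,\rceil .$$
Then $n$ is odd, $d=n^{o(1)}$ and $w=n^{1/2+o(1)}$. A *word* is a tuple $x=(x^1,\dots,x^\ell)$ of nonzero vectors in $\{-1,0,1\}^J$. Define
$$\Psi(x)=J^{-\ell}\bigotimes_{i=1}^\ell(x^i\otimes x^i)\in\mathbb R^d .$$
Then $\|\Psi(x)\|\le1$ and
$$\langle\Psi(x),\Psi(y)\rangle=d^{-1}\prod_{i=1}^\ell(x^i\cdot y^i)^2\ge0.\tag{1}$$

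Mark each integer independently with probability $J/n$. A mark $s$ receives two words $x_s,y_s$, where the $x_s$ are independent and uniform. Let $s'$ be the preceding mark of the same parity. If $s-s'\le n$, call $s',s$ *linked*, and choose $y_s$ uniformly subject to
$$x_{s'}^i\cdot y_s^i\equiv1\pmod3,\qquad i=1,\dots,\ell .$$
Otherwise choose $y_s$ uniformly. Put $F_s=(\Psi(x_s)+\Psi(y_s))/2$.

To pass to the RKHS, take points $z_1,\dots,z_{2d}$ so far apart that their Gram matrix is at least $I/2$. The functions $f_i=l(z_{2i-1},\cdot)-l(z_{2i},\cdot)$ have Gram matrix $G\ge I$. For $F\in\mathbb R^d$ put $b=G^{-1/2}F$, so that $\iota(F)=\sum_ib_if_i$ is an isometry. If $\|F\|\le1$, the masses $(1+b_i)/(2d)$ at $z_{2i-1}$ and $(1-b_i)/(2d)$ at $z_{2i}$ form a law. Its embedding is $\mu+\iota(F)/(2d)$, where $\mu$ embeds the uniform law.

Define
$$v_t=(-1)^{t-s}\iota(F_s)/(2d)$$
if $s$ is the only mark in $(t-w,t]$, and $v_t=0$ otherwise.

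**Lemma 1.** *This sequence is a signal. Fix $a<1$ and $0<\epsilon<1/4$, and put $S_c=\sum_{t=1}^n(-1)^{[t-c]}v_t$. As $n\to\infty$,*
$$P(v_0\ne0)\to0,\qquad\sup_m m^a\alpha_v(m)\to0,\qquad\frac{\|S_0\|-\|S_c\|}{\sqrt n}\xrightarrow{P}\infty,\tag{2}$$
*where the last limit is uniform over $\epsilon n\le c\le(1-\epsilon)n$.*

**Echoes.** For a large even $h$, put
$$n=3h/2,\qquad w=\lceil\sqrt n\,\rceil,\qquad\pi=n^{-1/20},\qquad\theta=n^{-1/10}\log n,\qquad d=n^4 .$$
A fresh site is marked with probability $\pi/w$, and a fresh mark has a uniform label in $\{1,\dots,d\}$. Independently on each residue class modulo $h$, run the stationary Markov chain in which site $s+h$ copies site $s$ with probability $\theta$ and is fresh otherwise.

Take widely separated points $z_1,\dots,z_d$, and let $\mu$ embed the uniform law on them. For large enough separation, $f_i=l(z_i,\cdot)-\mu$ satisfy $\langle f_i,f_{i'}\rangle=1_{i=i'}+O(n^{-2})$. Put $v_t=f_i$ if $(t-w,t]$ contains exactly one mark and its label is $i$. Otherwise put $v_t=0$. The required laws are the point masses and the uniform law. Construct $(u_t)$ independently in the same way for $k$.

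**Lemma 2.** *Both sequences are signals. For $a<1/10$ they satisfy (2), with*
$$S_c=\sum_{t=1}^nu_{[t-c]}\otimes(v_t-\bar v).$$

## 5 Proofs

Both positive results compare $Y$ with a random rotation. Let $Y'$ be a copy of $Y$ and let $U$ be uniform on $\{0,\dots,n-1\}$, with $X,Y',U$ independent. Put $\tilde Y_t=Y'_{[t+U]}$, and use tildes for quantities computed from $(X,\tilde Y)$.

Given $(X,Y')$, the value $\tilde Q_0$ is a uniformly chosen entry of a fixed list. Hence, for an independent $V$ uniform on $[0,1]$,
$$\Upsilon=\tfrac1n\#\{c:\tilde Q_c>\tilde Q_0\}+\tfrac Vn\#\{c:\tilde Q_c=\tilde Q_0\}$$
is uniform on $[0,1]$.

Given $U=u$ and an integer $g$, put
$$I_1=\{g+1,\dots,n-u\},\qquad I_2=\{n-u+g+1,\dots,n\}.\tag{3}$$
These sets omit at most $2g$ indices. On each of them separately, $Y$ and $\tilde Y$ have the same law. For either sequence, the two restrictions are stretches of the underlying stationary process at distance greater than $g$.

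Theorem 1 needs two further estimates. Under its assumptions, put $\Lambda=n\sigma$. For a fixed set $W$, let $Q_c^W=\|\sum_{t\notin W}\hat\xi_{[t-c]}\otimes\eta_t\|^2$.

**Lemma 3.** $E|Q_c-Q_c^W|\le C(|W|^2+|W|\sqrt\Lambda)$.

**Lemma 4.** *There are absolute constants $\gamma,\Lambda_0>0$ with the following property. If $\Lambda\ge\Lambda_0$, $M=\lfloor\Lambda^{1/9}\rfloor$ and $z=\gamma\Lambda/M^2$, then*
$$P(|Q_0-Q_c|\le z/5)\le CM^{-1/4}$$
*for all but $Cn/M$ shifts $c$.*

### 5.1 Main body proofs

*Proof (Theorem 1).* We may assume $\Lambda\ge\Lambda_0$. Take $g=M$ in (3). By (F2), conditionally on $U$ we can couple $Y$ and $Y'$, independently of $X$, so that $Y=\tilde Y$ on $I_1\cup I_2$ with probability at least $1-2M^{-3}$.

Apply Lemma 3 to $(X,Y)$ and to $(X,Y')$, conditionally on $U$. For every $c$,
$$P(|Q_c-\tilde Q_c|>z/10)\le2M^{-3}+C(M^2+M\sqrt\Lambda)/z\le CM^{-1/4}.$$
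Call $c$ bad unless $Q_c-Q_0$ and $\tilde Q_c-\tilde Q_0$ are nonzero with the same sign. By the last display and Lemma 4, the expected fraction of bad shifts is at most $CM^{-1/4}$. The fraction of bad shifts bounds $|p_n-\Upsilon|$.

Markov's inequality gives $P(|p_n-\Upsilon|>M^{-1/8})\le CM^{-1/8}$. Since $\Upsilon$ is uniform and $M^{-1/8}\le C\Lambda^{-1/72}$, the theorem follows. ∎

*Proof (Theorem 2).* On the cube, $k(X_s,X_t)=e^{u_{st}-1}$ with $u_{st}=\langle X_s,X_t\rangle/d$. If one argument is uniform and independent of the other, the conditional mean of $e^u$ is the constant $\cosh(1/d)^d$, and its variance is asymptotic to $1/d$. Hence $D\sim e^2d$.

Rescaling a kernel or subtracting a constant does not change $p_n$. We may therefore take $K_{st}=e^{u_{st}}-\cosh(1/d)^d$, and likewise for $L$. Inner products of matrices below are Frobenius products.

*Covariance bounds.* Write $K=\bar K+K^\circ$ and $L=\bar K+L^\circ$, where $\bar K=EK$. Put $G_{st}=u_{st}-Eu_{st}$, and define $G'$ likewise from $Y$.

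Functions of $u_{st}$ and $u_{s't'}$ are uncorrelated if the two pairs of indices are more than $q$ apart. By the constant conditional mean, they are also uncorrelated if one index is more than $q$ from the other three. So each entry is correlated with $O(1)$ others. Each has variance $O(1/d)$, and therefore
$$\|\operatorname{Cov}K^\circ\|_{op}+\|\operatorname{Cov}G\|_{op}\le C/d .$$
Since $|e^u-1-u|\le u^2$ on $[-1,1]$, and $Eu_{st}^4\le3/d^2$ for $|s-t|>q$,
$$E\|K^\circ-G\|^2\le C(n^2/d^2+n/d).$$
We will use that $E\langle A,A'\rangle^2\le\|\operatorname{Cov}A\|_{op}E\|A'\|^2$ when $A$ is centred and independent of $A'$.

*Expansion.* We have
$$Q_c=\langle K,L^c\rangle-\tfrac2n\langle K\mathbf 1,L^c\mathbf 1\rangle+\text{a term free of }c .$$
The matrix $\bar K$ is Toeplitz. Its entry $\bar K_h$ at lag $h$ vanishes for $h>q$ and tends to $e^{r(h)}-1$. Consider the contributions in turn.

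1. A shift $q\le c\le n-q$ cuts exactly $h$ pairs at each lag $h\le q$. Hence $\langle\bar K,\bar K\rangle-\langle\bar K,\bar K^c\rangle=2\sum_hh\bar K_h^2\to B$.
2. The matrix $\bar K$ differs from a circulant matrix in $O(1)$ bounded entries. Hence $\langle\bar K,(L^\circ)^c\rangle$ and $\langle K^\circ,\bar K^c\rangle$ are free of $c$, up to $O(d^{-1/2})$ in $L^2$.
3. The product $\langle K^\circ,(L^\circ)^c\rangle$ equals $\Gamma_c:=\langle G,(G')^c\rangle$, up to an error with second moment $O(n^2/d^3+n/d^2)$.
4. The vector $K\mathbf 1$ is the sum of a constant vector, a deterministic vector of bounded norm, and $K^\circ\mathbf 1$. The last has covariance of norm $O(n/d)$. Hence the row-sum term is free of $c$, up to an error with second moment $O(n^{-2}(1+n/d+n^3/d^2))$.

Thus there is a random $Q_*$ such that, for $c=0$ and for $q\le c\le n-q$,
$$Q_c=Q_*+B\,1_{c=0}+\Gamma_c+e_c,\qquad\max_c\|e_c\|_{L^2}=o(1+n/d).\tag{4}$$

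*Normal limit.* If $|s-t|>3q$, then
$$\operatorname{Cov}(x_sx_t,x_{s'}x_{t'})=r(s-s')r(t-t')+r(s-t')r(t-s').$$
Only $O(n)$ pairs $(s,t)$ are close to each other or to a seam, and each pair has $O(1)$ correlated partners. Hence $E\Gamma_c^2=(\nu^2n^2+O(n))/d^2$.

Suppose $c,c'$ are at cyclic distance greater than $2q$. Outside those $O(n)$ pairs, a nonzero term of $E\Gamma_c\Gamma_{c'}$ forces $t-s$ to lie within $2q$ of $\pm(c-c')$ modulo $n$. Hence $E\Gamma_c\Gamma_{c'}=O(n/d^2)$.

Let $\mathbf x_i$ be the path of the $i$th coordinate of $X$. A fixed nonzero linear combination of $\Gamma_c,\Gamma_{c'}$ has the form
$$\frac1d\sum_{i=1}^d\langle\mathbf x_i\mathbf x_i^\top-E\mathbf x_i\mathbf x_i^\top,N\rangle,\qquad N=\frac1d\sum_{j=1}^dN_j .$$
The $N_j$ are i.i.d. centred functions of the coordinates of $Y$, with $\|N_j\|\le Cn$ and $\|\operatorname{Cov}N_j\|_{op}\le C$.

Given $Y$, the summands are i.i.d. centred polynomials of bounded degree in independent signs. A polynomial $P$ of degree $b$ in signs satisfies $EP^4\le9^b(EP^2)^2$ (Bonami, 1970). So the conditional Berry–Esseen error is $O(d^{-1/2})$.

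The conditional variance is $\langle N,\mathcal CN\rangle/d$, where $\mathcal C=\operatorname{Cov}(\mathbf x_1\mathbf x_1^\top)$ has bounded norm. Separating equal and unequal indices $j$ gives
$$\operatorname{Var}\langle N,\mathcal CN\rangle\le C(n^4/d^3+n^2/d^2).$$
The mean of $\langle N,\mathcal CN\rangle$ has order $n^2/d$, so the conditional variance concentrates. By the Cramér–Wold device, $\frac d{\nu n}(\Gamma_c,\Gamma_{c'})$ converges to two independent standard normals along every sequence of such pairs.

*Conclusion.* Suppose $\tau<\infty$, and put $Z_c=d(Q_c-Q_*)/(\nu n)$. By (4), the empirical distribution function of the $Z_c$ has mean tending to $\Phi$ and variance tending to zero at each point. It therefore converges to $\Phi$ uniformly, in probability. Also $Z_0\Rightarrow N(\tau B/\nu,1)$. Thus $p_n=1-\Phi(Z_0)+o_P(1)$, which gives the stated limit.

If $\tau=\infty$, then (4) gives $Q_0-Q_c\to B>0$ in $L^2$, uniformly over $q\le c\le n-q$. Hence $Ep_n\to0$. ∎

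*Proof (Corollary 1).* Sufficiency is Theorem 1. For the other statements, apply Theorem 2 to the delay example with $d=\lfloor D_n/8\rfloor$, along a subsequence on which $d/n$ has a positive or infinite limit. Since $e^2<8$, the constraint $D\le D_n$ eventually holds. ∎

*Proof (Theorem 3).* Condition on $X$. All bounds below are uniform in its value. Let $\chi$ be continuous and nondecreasing, equal to zero on $(-\infty,-\delta]$ and to one on $[0,\infty)$. Put
$$\bar p=\frac1n\sum_c\chi\big((Q_c-Q_0)/n\big),$$
so that $p_n\le\bar p\le p_n^\delta$. We claim that each moment of $\bar p$ changes by $o(1)$ when $Y$ is replaced by $\tilde Y$.

Fix the order $N$, shifts $c_0=0,c_1,\dots,c_N$, the rotation $u$, and $g$. Let $A_i$ and $B_i$ be the parts of $T_{c_i}/\sqrt n$ indexed by $I_1$ and $I_2$ in (3). By (F3), their second moments are bounded. For fixed $g$, it follows that $Q_{c_i}/n-\|A_i+B_i\|^2\to0$ in $L^1$, uniformly in the shifts and in $u$. It therefore suffices to compare expectations of
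$$F(A,B)=\prod_{i=1}^N\chi\big(\|A_i+B_i\|^2-\|A_0+B_0\|^2\big).$$

Given $\epsilon>0$, restrict $A=(A_i)$ and $B=(B_i)$ to balls of radius independent of $n$, losing probability at most $\epsilon$. On these balls, approximate $F$ within $\epsilon$ by a polynomial in $\|A_i\|^2$, $\|B_i\|^2$ and $\langle A_i,B_i\rangle$.

Each monomial, multiplied by the indicators of the balls, is the inner product of a bounded tensor-valued function of $A$ with one of $B$. By (F3), $EF(A,B)$ is within $C\epsilon+C_{N,\epsilon}\alpha_Y(g)$ of its value under the product of the marginal laws. The same holds for $\tilde Y$, with the same marginals. Average over the shifts and $u$, then let $n\to\infty$, $g\to\infty$ and $\epsilon\to0$. This proves the claim.

By polynomial approximation, the claim extends to continuous functions of $\bar p$. The version of $\bar p$ computed from $\tilde Y$ is at least $\Upsilon$. Hence
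$$\limsup_nP(p_n^\delta\le\alpha)\le Ef(\Upsilon)$$
for every continuous nonincreasing $f\ge1_{[0,\alpha]}$ on $[0,1]$. The infimum of the right side is $\alpha$. ∎

*Proof (Theorems 4 and 5).* Take independent signals $v^j$ built for sample sizes $n_j$, to be chosen below. Use linked words for Theorem 4 and echoes for Theorem 5. Given all the signals, draw the $Y_t$ independently from
$$\sum_{j\ge1}2^{-j}P^j_{v_t^j}.$$
Then $Y$ is stationary, and $\alpha_Y\le\sum_j\alpha_{v^j}$ by (F1). Moreover,
$$\eta_t=\text{constant}+\sum_i2^{-i}v_t^i+e_t,$$
where the $e_t$ are bounded, and are independent and centred given the signals.

Let $\psi_1,\dots,\psi_n$ be Hilbert-valued weights independent of this construction, with $\|\psi_t\|\le4$ and $\sum_t\psi_t=0$. On the event that all signals above level $j$ vanish on $\{1,\dots,n\}$,
$$\sum_t\psi_t\otimes\eta_t=2^{-j}\sum_t\psi_t\otimes v_t^j+R,\tag{5}$$
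where
$$R=\sum_t\psi_t\otimes\Big(e_t+\sum_{i<j}2^{-i}(v_t^i-Ev_t^i)\Big).$$
By (F3), $E\|R\|^2\le C_jn$, with $C_j$ depending only on the levels below $j$.

For Theorem 4, let $X$ alternate, with a uniform phase, between two points with distinct features. For odd $n$ we have $\hat\xi_t=\pm((-1)^t+1/n)f_0$ with a fixed $f_0\ne0$. Taking $\psi_t=\hat\xi_{[t-c]}$, the main term in (5) has norm $2^{-j}\|f_0\|\|S_c\|+O(1)$.

For Theorem 5, build $X$ from signals $u^j$ in the same way as $Y$. Apply (5) to $Y$ with weights $\hat\xi_{[t-c]}$. Then apply it to $X$, using
$$\sum_t\hat\xi_{[t-c]}\otimes v_t^j=\sum_t\xi_{[t-c]}\otimes(v_t^j-\bar v^j).$$
The main term is $4^{-j}S_c$.

In both cases, at $n=n_j$ and when the higher levels vanish,
$$\big|\|T_c\|-\kappa_j\|S_c\|\big|\le R_c,\qquad ER_c^2\le C_jn_j ,$$
with $\kappa_j>0$ and $C_j$ independent of $n_j$.

Let $a_0=1$ for Theorem 4 and $a_0=1/10$ for Theorem 5. By Lemmas 1 and 2, we can choose $n_j$ recursively so large that
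$$n_{j-1}P(v_0^j\ne0)\le2^{-j},\qquad\sup_mm^{a_0-1/j}\alpha_{v^j}(m)\le2^{-j},$$
with the same bounds for $u^j$. We also require, for $n_j/j\le c\le n_j-n_j/j$,
$$P\Big(\kappa_j(\|S_0\|-\|S_c\|)<j\sqrt{(1+C_j)n_j}\Big)\le1/j .$$

The first condition makes the higher levels vanish on the sample with probability tending to one. The second gives the claimed mixing rates, since each individual level mixes exponentially fast. The third gives $(\|T_0\|-\|T_c\|)/\sqrt{n_j}\to\infty$ in probability, uniformly over these shifts. Hence $(Q_0-Q_c)/n_j\to\infty$ in the same sense, and $Ep_{n_j}^\delta\to0$. ∎

## References

Alman, J. and Williams, R. Probabilistic rank and matrix rigidity. *STOC*, 2017.

Barber, R. F. and Pananjady, A. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 1970.

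Bradley, R. C. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2, 2005.

Chor, B. and Goldreich, O. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 17, 1988.

Chwialkowski, K. and Gretton, A. A kernel independence test for random processes. *ICML*, 2014.

Chwialkowski, K., Sejdinovic, D., and Gretton, A. A wild bootstrap for degenerate kernel tests. *NIPS*, 2014.

Costello, K., Tao, T., and Vu, V. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 135, 2006.

Dehling, H. and Philipp, W. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10, 1982.

Diz-Castro, D., Febrero-Bande, M., and González-Manteiga, W. Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104, 2026.

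Erdős, P. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B., and Smola, A. A kernel statistical test of independence. *NIPS 20*, 2008.

Harris, K. D. A shift test for independence in generic time series. arXiv:2012.06862, 2020.

Kroll, M. Asymptotic behaviour of the empirical distance covariance for dependent data. arXiv:2007.08936, 2020.

Mrkvička, T., Dvořák, J., González, J. A., and Mateu, J. Revisiting the random shift approach for testing in spatial statistics. arXiv:1911.00240, 2019.

Shao, Q.-M. Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.*, 23, 1995.

Walter, V., Wright, F. A., and Nobel, A. B. Consistent testing for recurrent genomic aberrations. arXiv:1403.1876, 2014.

Yuan, A. E. and Shou, W. A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biology*, 22, 2024.

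Zhang, Y. Tests for independence of high-dimensional nonstationary time series. arXiv:2606.08498, 2026.

Zhu, C., Yao, S., Zhang, X., and Shao, X. Distance-based and RKHS-based dependence metrics in high dimension. arXiv:1902.03291, 2019.

## A Supplementary

### A.1 Examples: proof of Lemma 1

*Mixing.* Identify $\{-1,0,1\}$ with $\mathbb F_3$. A uniform pair $(x,y)$ of vectors with $x\cdot y\equiv1$ has uniform marginals on the nonzero vectors. Let $f$ have mean zero on these vectors, and set $f(0)=0$. With $\omega$ a primitive cube root of unity and $\hat f(x)=\sum_yf(y)\omega^{x\cdot y}$,
$$E[f(y)\mid x]=3^{-J}\big(\omega^{-1}\hat f(x)+\omega^{-2}\hat f(2x)\big).$$
By Parseval's identity, the maximal correlation of $x$ and $y$ is at most $2\cdot3^{-J/2}=2/n$.

Condition on all the marks. Linked pairs of words and unlinked words are then mutually independent. By (F1), the words at times $s\le0$ and those at times $s\ge1$ have conditional maximal correlation at most $2/n$.

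Every single word is uniform, so the conditional law of the words on either side depends only on the marks on that side. These two sets of marks are independent. Hence the marks and words on the two sides have strong mixing coefficient at most $2/n$. The same argument shows that those at times $s\le0$ and $s>n$ are independent.

The sequence $(v_t)_{t\ge1}$ is determined by the right side unless $(-w,0]$ contains a mark, an event of probability at most $wJ/n$. Consequently,
$$\alpha_v(m)\le\frac{2wJ}n1_{m<w}+\frac2n1_{m<n+w}.$$
Also $P(v_0\ne0)\le wJ/n$. Since $w=n^{1/2+o(1)}$, the first two limits in (2) follow.

*The statistic.* Put $A=\sum_{1\le t\le c}(-1)^tv_t$ and $A'=\sum_{c<t\le n}(-1)^tv_t$. Because $n$ is odd, $S_0=A+A'$ and $S_c=\pm(A-A')$. Thus
$$\|S_0\|^2-\|S_c\|^2=4\langle A,A'\rangle .$$
The following events have probability tending to one, uniformly in the stated range of $c$.

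1. There are at most $2J$ marks in $[1,n]$, and both $[1,c]$ and $(c,n]$ contain an even mark.
2. No mark is within $w$ of $0$, $c$ or $n$, and no two marks in $[1,n]$ are within $w$ of each other. The failure probability is $O(J^2w/n)$.
3. $\langle F_s,F_{s'}\rangle=0$ for all marks $s,s'\in[1,n]$ of opposite parity.

To verify the third, note that words at marks of opposite parity are independent. For independent uniform nonzero vectors, the integer $x\cdot y$ vanishes with probability at least $(C\sqrt J)^{-1}$, by the local limit theorem. So (1) is nonzero with probability at most $\exp(-J^{1/6}/C)$. A union bound over $O(J^2)$ pairs of words suffices.

On these events, a mark $s$ contributes $(-1)^sw\,\iota(F_s)/(2d)$ to $A$ or to $A'$. Pairs of opposite parity contribute nothing to $\langle A,A'\rangle$. Pairs of equal parity contribute nonnegatively, by (1).

The two consecutive even marks on either side of $c$ are linked. An integer congruent to 1 modulo 3 is nonzero, so these marks satisfy $\langle F_s,F_{s'}\rangle\ge1/(4d)$. Hence
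$$\|S_0\|^2-\|S_c\|^2\ge\frac{w^2}{4d^3},\qquad\|S_0\|+\|S_c\|\le\frac{2Jw}d .$$
It follows that $\|S_0\|-\|S_c\|\ge w/(8Jd^2)\ge\sqrt n\,d/(8J)$, and $d/J\to\infty$. ∎

### A.2 Examples: proof of Lemma 2

Each Markov chain has maximal correlation $\theta^i$ at $i$ steps. By (F1),
$$\alpha_v(m)\le\theta^{\lceil(m-w+1)/h\rceil}\quad\text{for }m\ge w .$$
For $m<w$, excluding marks in $(-w,0]$ gives $\alpha_v(m)\le\theta+2\pi$. Also $P(v_0\ne0)\le\pi$. The same bounds hold for $u$, and the first two limits in (2) follow.

Call $t$ *active* if $(t-w,t]$ contains exactly one mark. For $s,t\in[1,n]$, write $s\sim_vt$ if both are active and their marks coincide or one is a copy of the other. Define $\sim_u$ likewise, and put
$$N_c=\#\{(s,t)\in[1,n]^2:\ s\sim_ut,\ [s+c]\sim_v[t+c]\}.$$
With probability tending to one, unrelated marks in $(-w,n]$ have different labels. On this event,
$$\Big\|\sum_tu_{[t-c]}\otimes v_t\Big\|^2=N_c+O(1).$$

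The Toeplitz matrix $R_{st}=P(s\sim_vt)$ has entries at most $\pi$. They vanish unless $|t-s|$ is within $w$ of $0$ or of $h$. Hence $E\|\sum_tv_t\|^2\le Cnw\pi$, and likewise for $u$. The centring term $n\bar u\otimes\bar v$ is therefore $O_P(w\pi)$, and
$$\|S_c\|=\sqrt{N_c}+o_P(\sqrt n).$$

If $|t-s-h|\le w/2$, there are at least $w/2$ positions for a mark that covers $s$ and whose copy covers $t$. The other sites of the two windows lie in other residue classes. Thus
$$R_{st}\ge\frac w2\cdot\frac\pi w\cdot\theta\,(1-2\pi).$$
At each such lag, at least $\epsilon n$ pairs satisfy $s\le n-c<t$. After the shift their distance is within $w/2$ of $h/2$, so $R^c_{st}=0$. Therefore
$$EN_0-EN_c=\tfrac12\|R-R^c\|^2\ge\epsilon nw\theta^2\pi^2/C,\qquad EN_c\le EN_0\le Cnw\pi^2 .$$

The contribution of a fixed $s$ to $N_c$ is at most $2w$, and is nonzero with probability at most $\pi^2$. It depends only on the $u$-chains with residues within $2w$ of $s$, and the $v$-chains with residues within $2w$ of $[s+c]$. It is thus independent of all but $O(w)$ other contributions, and $\operatorname{Var}N_c\le Cnw^3\pi^2$.

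The squared difference of the means exceeds this variance by a factor of order at least $n\theta^4\pi^2/w\asymp\log^4n$. By Chebyshev's inequality, with probability tending to one,
$$\sqrt{N_0}-\sqrt{N_c}\ge\epsilon\theta^2\pi\sqrt{nw}/C\ge\epsilon\sqrt n\log^2n/C .\qquad∎$$

### A.3 Proofs: deleting observations (Lemma 3)

Let $\Delta$ be the deleted part of $T_c$. Then $\|\Delta\|\le4|W|$ and $Q_c-Q_c^W=2\langle T_c,\Delta\rangle-\|\Delta\|^2$. Since $\sqrt n\,\sigma\le\sqrt\Lambda$, it suffices to show that
$$E|\langle T_c,\hat\xi_s\otimes\eta_t\rangle|\le C(1+\sqrt n\,\sigma)\quad\text{for all }s,t .$$

Put $T_c^\circ=\sum_u\xi_{[u-c]}\otimes\eta_u=T_c+n\bar\xi\otimes\bar\eta$. This sum consists of two stationary stretches, and (F4) applies to each. Thus
$$E\|T_c^\circ\|^2\le Cn,\qquad E\|\bar\xi\|^2\le C/n,\qquad E\|n\bar\xi\otimes\bar\eta\|^2\le C .$$
Up to $O(1)$ in $L^1$, the inner product above therefore equals $\Theta=\langle T_c^\circ,\xi_s\otimes\eta_t\rangle$.

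Fix an integer $x\ge1$. Remove from $\Theta$ the terms with $|[u-c]-s|<x$ or $|u-t|<x$. Their total is at most $64x$. By (F2), in the remaining sum we may replace $X_s$ and $Y_t$ by independent copies, at a total variation cost of $Cx^{-3}$. The resulting sum has second moment at most $Cn\sigma^2$, by (F4). Hence
$$P(|\Theta|>65x)\le\min\{1,\ Cx^{-3}+Cn\sigma^2x^{-2}\}.$$
Summing over $x$ completes the proof. ∎

### A.4 Proofs: separation of the shifted statistics (Lemma 4)

We first show that the interaction of two blocks is not degenerate. Let $\xi',\eta'$ be independent copies of the feature processes, and put
$$\zeta_t=\tfrac12(\xi_t-\xi_t')\otimes(\eta_t-\eta_t'),\qquad\Delta=\sum_{t=1}^b\zeta_t .$$
Let $\Delta'$ be an independent copy of $\Delta$.

**Lemma 5.** *There is an absolute $\gamma_0>0$ such that $P(|\langle\Delta,\Delta'\rangle|\ge\gamma_0b\sigma)\ge\gamma_0$ whenever $b\sigma\ge1$.*

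*Proof.* By the Paley–Zygmund inequality, it suffices to bound the fourth moment above by $C(b\sigma)^4$ and the second moment below by $(b\sigma)^2/C$.

A summand $\zeta$ is bounded and has covariance $\Sigma=\Sigma_X\otimes\Sigma_Y$, with $\|\Sigma\|_{op}\le\|\Sigma\|_{HS}=\sigma$. Thus, for an independent copy $\zeta'$,
$$E\langle\Sigma\zeta,\zeta\rangle=\sigma^2,\qquad E\langle\Sigma\zeta,\zeta\rangle^2\le C\sigma^3,\qquad E\langle\zeta,\zeta'\rangle^4\le C\sigma^2 .$$
Apply (F4) conditionally on $\Delta'$, and then to each resulting term:
$$\begin{aligned}E\langle\Delta,\Delta'\rangle^4&\le Cb^2E\|\Sigma^{1/2}\Delta'\|^4+Cb\,E\langle\zeta,\Delta'\rangle^4\\&\le Cb^2(b^2\sigma^4+b\sigma^3)+Cb(b^2\sigma^3+b\sigma^2)\le C(b\sigma)^4 .\end{aligned}$$

For the second moment, put $w_t=\Sigma_X^{1/2}\xi_t/\|\Sigma_X\|_{HS}$. Let $R_X=(E\langle w_s,w_t\rangle)_{s,t\le b}$, which is a correlation matrix, and define $R_Y$ likewise. By Cauchy–Schwarz and the arithmetic-geometric mean inequality,
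$$\big(E\langle\Delta,\Delta'\rangle^2\big)^{1/2}=\|\operatorname{Cov}\Delta\|_{HS}\ge\frac{E\langle\Delta,\Sigma\Delta\rangle}\sigma=\sigma\operatorname{tr}(R_XR_Y)\ge b\sigma(\det R_X\det R_Y)^{1/b}.$$

Regard $(w_t)$ as a stationary sequence of unit vectors in the space of square integrable RKHS-valued variables. Its correlations are summable, so it has a spectral density $f$, with $\int f=1$ for normalized measure on the circle. Its squared two-step linear prediction error is at least $1-\rho_X(2)^2\ge1/2$.

By the Szegő–Kolmogorov formulas, $\log f$ is integrable and the squared one-step error is $v=\exp\int\log f$. The squared two-step error is $v(1+|c_1|^2)$, where $c_1$ is the first Fourier coefficient of $\log f$. Since $|c_1|\le\int|\log f|\le2+\log(1/v)$, we obtain
$$v\big(1+(2+\log(1/v))^2\big)\ge1/2 .$$
Hence $v$ is bounded below by an absolute constant. Finally, $\det R_X$ is a product of $b$ squared prediction errors from finite pasts, so $\det R_X\ge v^b$. The same argument applies to $Y$. ∎

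*Proof (Lemma 4).* Put $b=\lfloor n/M^2\rfloor$ and $\gamma=\gamma_0/2$. For large $\Lambda_0$ we have $b\sigma\ge1$ and $z\le\gamma_0b\sigma$.

Divide the first $n_0=4M(b+M)\le8n/M$ indices into blocks $B_1,\dots,B_{4M}$ of length $b$, each followed by a gap of length $M$. Let $W$ be the union of the gaps, and consider $n_0\le c\le n-n_0$. By Lemma 3, deleting $W$ changes $Q_0$ or $Q_c$ by more than $z/10$ with probability at most
$$C(M^4+M^2\sqrt\Lambda)/z\le CM^{-1/2}.$$
It remains to show that $P(|Q_0^W-Q_c^W|<z/2)\le CM^{-1/4}$.

*Random swaps.* By (F2), at a cost of $CM^{-2}$ we may take the blocks of $Y$ and its final stretch to be independent. Their law is then unchanged if the contents of $B_{2i-1}$ and $B_{2i}$ are swapped according to independent signs $\varepsilon_1,\dots,\varepsilon_{2M}$.

After the swaps, the sum defining $Q_c^W$ equals a term free of the signs plus $\sum_i\varepsilon_i\Delta_{i,c}$. Here, with $t'=t+b+M$,
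$$\Delta_{i,c}=\tfrac12\sum_{t\in B_{2i-1}}(\xi_{[t-c]}-\xi_{[t'-c]})\otimes(\eta_t-\eta_{t'}).$$
Thus $Q_0^W-Q_c^W$ becomes a quadratic polynomial $f(\varepsilon)$. For $i\le M<j$, the coefficient of $\varepsilon_i\varepsilon_j$ is
$$a_{ij}=2\langle\Delta_{i,0},\Delta_{j,0}\rangle-2\langle\Delta_{i,c},\Delta_{j,c}\rangle .$$

*Many large coefficients.* The coefficients $a_{ij}$ involve $8M$ blocks of $X$, separated by at least $M$. In computing their law we may take these blocks to be independent, at a further cost of $CM^{-2}$. The pairs $(\Delta_{i,0},\Delta_{i,c})$ are then i.i.d.

Given $Y$, the two terms of $a_{ij}$ are independent and the second is symmetric. Lemma 5 therefore gives $P(|a_{ij}|\ge z)\ge\gamma_0/2$. It follows that, with probability at least $\gamma_0/4$, the $j$th pair makes the conditional probability of this event at least $\gamma_0/4$.

Put $N=\gamma_0M/8$. By Hoeffding's inequality and a union bound, except with probability $C/M$, there are at least $N$ columns $j$ that each contain at least $N$ entries with $|a_{ij}|\ge z$. Fix data with this property.

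*Decoupling.* A sum of independent signs with at least $N$ coefficients of modulus at least $z$ falls in a given open interval of length $2z$ with probability at most $N^{-1/2}$ (Erdős, 1945).

Let $\varepsilon'$ be $\varepsilon$ with its first $M$ signs resampled. By Cauchy–Schwarz,
$$P(|f(\varepsilon)|<z/2)^2\le P(|f(\varepsilon)-f(\varepsilon')|<z).$$
The difference is affine in the last $M$ signs, with coefficients $b_j=\sum_{i\le M}a_{ij}(\varepsilon_i-\varepsilon_i')$. In each of the selected columns, $P(|b_j|<z)\le N^{-1/2}$. By Markov's inequality, at least $N/2$ of the $b_j$ have modulus at least $z$, except with probability $2N^{-1/2}$.

A second application of Erdős's bound shows that the right side is at most $4N^{-1/2}$. Hence $P(|f(\varepsilon)|<z/2)\le CM^{-1/4}$. ∎
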